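# Convexity and hardness of regularised complementarity constraints and application to hyperparameter tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial penalisation and Scholtes relaxation are standard methods for the Mathematical Program with Complementarity Constraints (MPCC), and they converge under the same constraint qualification. We ask whether they also keep an easy problem easy. Our test class consists of monotone MPCCs, which are solvable in polynomial time. We classify all schemes that treat the complementarity pairs one at a time. Apart from two trivial cases, partial penalisation is the only one that preserves convexity. Under a mild rationality condition, every other scheme has NP-hard subproblems. We then study the Support Vector Machine (SVM) tuning model of Ward, Zemkoho and Ahipaşaoğlu, which is monotone once its two hyperparameters are fixed. With $n$ data points, the decrease in validation loss caused by the Scholtes relaxation can then be approximated within a factor $O(n)$, but it is NP-hard to approximate within $n^{1-\beta}$ for any $\beta>0$.

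**Keywords:** Mathematical program with complementarity constraints, Penalisation, Relaxation, Computational complexity, Support vector machines

**MSC Classification:** 90C33, 90C60, 90C25

## 1 Introduction

MPCCs are usually solved through a sequence of regularised problems. Partial penalisation adds the inner product of the complementarity functions to the objective [2, 3]. The Scholtes relaxation bounds each of their products by a small parameter [4], and many other relaxations have followed [5–8]. These methods are normally compared by the stationarity of their limit points and by experiment.

Ward, Zemkoho and Ahipaşaoğlu [1] prove parallel convergence theorems for penalisation and Scholtes relaxation under a single qualification, the MPCC-MFCQ-C. Yet penalisation performs better in their experiments on SVM hyperparameter tuning. Their model has thousands of variables, but it becomes a convex problem when just two of them, the hyperparameters, are fixed. This suggests a question that does not seem to have been studied: *which regularisations preserve the convexity already present in an MPCC, and how hard can the others make it?*

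We answer this for all schemes that apply one function to each complementarity pair and sum the results. These include componentwise relaxations and merit functions. A scheme preserves convexity exactly when it does not penalise the product at all, imposes complementarity exactly, or is the partial penalisation. Under a rationality condition met by the usual schemes, every other choice turns some polynomially solvable MPCCs into NP-hard problems; cf. Theorem 3.4. For the Scholtes relaxation, even finding an approximate Karush–Kuhn–Tucker (KKT) point is hard for the class CLS of continuous local search problems; cf. Proposition 3.3.

The convexity of the inner product for monotone linear complementarity problems is classical [9]. It is also known that some other merit functions become convex when their parameters are adapted to a given strongly monotone problem [10]. Our contribution is the converse statement for a fixed scheme, together with the hardness results.

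We then show that the hardness occurs in the model of [1] itself, with a Gaussian kernel, any number of folds, and the MPCC-MFCQ-C satisfied. We determine the optimal exponent of approximation for the relaxed problem, and show that hardness persists on a fixed data set as the relaxation parameter tends to zero; cf. Theorem 4.2. Convexity also removes, for this model, the feasibility assumption in the penalisation theorem of [1].

Section 2 introduces the problem class and the schemes. Section 3 contains the general results, and Section 4 treats the application.

## 2 Preliminaries on monotone MPCCs

We consider the problem

$$
\text{minimise } f(z)\quad\text{subject to}\quad g(z)\ge0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge0,
\tag{MPCC}
$$

with $r$ complementarity pairs. Put $\Pi=\{z: g\ge0,\ h=0,\ G\ge0,\ H\ge0\}$. For $\pi,\tau>0$, the penalised and relaxed problems are

$$
\text{minimise } f(z)+\pi\,G(z)^\top H(z)\quad\text{subject to}\quad z\in\Pi,
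\tag{$\mathcal P_\pi$}
$$

$$
\text{minimise } f(z)\quad\text{subject to}\quad z\in\Pi,\quad G_i(z)H_i(z)\le\tau\ \ (i=1,\dots,r).
\tag{$\mathcal R_\tau$}
$$

As in [1], an *$\epsilon$-KKT point* satisfies feasibility, the multiplier signs and complementary slackness exactly, and its Lagrangian gradient has norm at most $\epsilon$. Complexity statements refer to rational data written in binary. To approximate $\Delta\ge0$ *within a factor* $R$ means to find a number in $[\Delta/R,\Delta]$.

### 2.1 Monotonicity and constraint qualifications

**Definition 2.1.** An MPCC is *monotone* if $f$ is linear or convex quadratic, the functions $g,h,G,H$ are affine, and

$$
(G(z)-G(z'))^\top(H(z)-H(z'))\ge0\quad\text{whenever } h(z)=h(z')=0.
$$

We use the dual form of the MPCC-MFCQ-C [1, Lemma 2.5]. It holds at a feasible point if the system

$$
\sum_i\lambda_i\nabla g_i+\sum_i\mu_i\nabla h_i+\sum_i\nu_i\nabla G_i+\sum_i\xi_i\nabla H_i=0,\qquad \lambda\ge0,\qquad \nu_i\xi_i\ge0\ \ \forall i,
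\tag{2.1}
$$

with zero multipliers on inactive constraints, has only the zero solution.

**Lemma 2.2.**

(i) *For a monotone MPCC, $G^\top H$ is convex on $\{h=0\}$. The feasible set is a polyhedron, and the MPCC can be solved in polynomial time.*

(ii) *Suppose that $z=(x,t)$, there are no equality constraints, $G=x$ and $H=Mx+q$, where $x^\top Mx>0$ for $x\ne0$. If at a feasible point some direction in $t$ alone strictly increases all active $g_i$, then the MPCC-MFCQ-C holds there.*

*Proof.* Part (i) is classical; cf. [9]. Monotonicity says that the second derivative of $G^\top H$ along any line in $\{h=0\}$ is non-negative. Convex quadratic programs can be solved exactly in polynomial time [11], so we can minimise $G^\top H$ over $\Pi$. The MPCC is feasible iff the minimum is zero, and its feasible set is then the set of minimisers.

After eliminating $h$, write $G^\top H=z^\top Az+b^\top z+\text{const}$ with $A\succeq0$. Given one minimiser $\bar z$, the others are the points of $\Pi$ with $Az=A\bar z$ and $b^\top z=b^\top\bar z$. Minimising $f$ over this polyhedron is a second convex quadratic program.

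For (ii), multiplying (2.1) by the given direction yields $\lambda=0$. Then $\nu=-M^\top\xi$, so $0\le\xi^\top\nu=-\xi^\top M\xi$. Hence $\xi=\nu=0$. ∎

### 2.2 Separable schemes

Let $L=\{(a,b)\in\mathbb R^2_+:ab=0\}$. The indicator $\iota_S$ equals $0$ on $S$ and $+\infty$ elsewhere.

**Definition 2.3.** A *scheme* is a lower semicontinuous function $\psi:\mathbb R^2\to[0,\infty]$ that vanishes on $L$. Its subproblem is

$$
\text{minimise } f(z)+\sum_{i=1}^r\psi(G_i(z),H_i(z))\quad\text{subject to}\quad g(z)\ge0,\quad h(z)=0.
\tag{$\mathcal S_\psi$}
$$

The scheme is *rational* if every $p$ with $\psi(p)<\infty$ is a limit of points $p_k\in\mathbb Q^2$ with $\psi(p_k)\to\psi(p)$.

Penalisation corresponds to $\psi_\pi(a,b)=\pi ab+\iota_{\mathbb R^2_+}(a,b)$. The relaxations in [4–8] correspond to indicators of closed sets containing $L$. Each of these sets is the union of $L$ and the closure of an open set, so these schemes are rational. So is every scheme that is finite and continuous on $\mathbb R^2$, such as the squared Fischer–Burmeister function, and every such scheme with $\iota_{\mathbb R^2_+}$ added.

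## 3 Solution methods

### 3.1 Penalisation

By Lemma 2.2, problem $(\mathcal P_\pi)$ is a convex quadratic program for a monotone MPCC. We record two consequences. Let $v_0$ and $v_\tau$ be the optimal values of the MPCC and of $(\mathcal R_\tau)$, and call

$$
\Delta(\tau)=v_0-v_\tau
$$

the *relaxation gain*.

**Proposition 3.1.** *Consider a feasible monotone MPCC.*

(i) *If $z$ is an $\epsilon$-KKT point of $(\mathcal P_\pi)$ and $f_\pi=f+\pi G^\top H$, then $f_\pi(z)\le f_\pi(z')+\epsilon\|z-z'\|$ for all $z'\in\Pi$.*

(ii) *If $f$ is linear and bounded below on $\Pi$, then $\Delta(\tau)$ can be approximated within a factor $2r$ in polynomial time.*

*Proof.* The constraints are affine, so the $\epsilon$-KKT conditions give $\nabla f_\pi(z)^\top(z'-z)\ge-\epsilon\|z'-z\|$. Convexity proves (i).

For (ii), put $d_0=v_0-\min_\Pi f$ and

$$
\Gamma(d)=\min\{G(z)^\top H(z):z\in\Pi,\ f(z)\le v_0-d\},\qquad 0\le d\le d_0.
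$$

This function is convex, vanishes at zero and can be evaluated in polynomial time. Since $\Gamma(2^{-k}d_0)\le2^{-k}\Gamma(d_0)$, the first $k\ge0$ with $\Gamma(2^{-k}d_0)\le\tau$ is polynomially bounded. Put $d=2^{-k}d_0$. A minimiser defining $\Gamma(d)$ is feasible for $(\mathcal R_\tau)$, so $d\le\Delta(\tau)$, with equality if $k=0$.

Suppose that $k>0$ and that a feasible point $z$ of $(\mathcal R_\tau)$ has $f(z)\le v_0-2rd$. Let $\bar z$ solve the MPCC. By convexity, the point $\bar z+(z-\bar z)/r$ shows that $\Gamma(2d)\le\tau$, contrary to the choice of $k$. Hence $\Delta(\tau)\le2rd$. ∎

### 3.2 Relaxation

Two pairs suffice for the relaxation to create a local minimiser that is not global.

**Example 3.2.** Minimise $-9x_1-2x_2$ subject to

$$
0\le x_1\perp2x_1+x_2\ge0,\qquad 0\le x_2\perp x_1+2x_2\ge0.
$$

This MPCC is monotone. Its only feasible point is the origin, where the MPCC-MFCQ-C holds. In $(\mathcal R_\tau)$, the active constraints have outer normals $(4,1),(0,-1)$ at $\sqrt{\tau/2}\,(1,0)$, and $(5,1),(1,5)$ at $\sqrt{\tau/3}\,(1,1)$. Since

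$$
(9,2)=\tfrac94(4,1)+\tfrac14(0,-1)=\tfrac{43}{24}(5,1)+\tfrac1{24}(1,5),
$$

both points are strict local minimisers, and their values differ. Taking $r/2$ independent copies gives at least $2^{r/2}$ strict local minimisers for every $\tau>0$.

Constraints $x_i(Mx)_i\le\tau$ also bound risk contributions in portfolio selection, where their non-convexity is familiar [12].

The relaxation algorithm of [1] only requires $\epsilon$-KKT points. To assess this task we use a theorem of Fearnley et al. [13]. Given a quadratic polynomial $p$ and a tolerance $\epsilon'>0$, it is CLS-complete to find $s\in[0,1]^N$ such that, for all $i$,

$$
s_i>0\implies\partial_ip(s)\le\epsilon',\qquad s_i<1\implies\partial_ip(s)\ge-\epsilon'.
\tag{3.1}
$$

**Proposition 3.3.** *Fix rational $\tau,\epsilon>0$. Finding an $\epsilon$-KKT point of $(\mathcal R_\tau)$ is CLS-hard, even for monotone MPCCs that satisfy the MPCC-MFCQ-C and whose only feasible point is the origin.*

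*Proof.* By scaling $p$, assume that $\epsilon'=2\epsilon$. Choose rationals $\Lambda\ge\epsilon$ and $\eta\in(0,1]$ of polynomial size such that $p+\frac\Lambda2\|s\|^2$ is convex and $\Lambda\eta^2\le\epsilon$. Put $W=2\Lambda/\eta^2$ and consider

$$
\begin{aligned}
\text{minimise}\quad&p(s)+\tfrac\Lambda2\|s\|^2-W\sum_i(2x_i+\eta s_i)\\
\text{subject to}\quad&0\le s_i\perp\tau s_i\ge0,\qquad 0\le x_i\perp\tau(x_i+\eta s_i)\ge0.
\end{aligned}
$$

The form $G^\top H=\tau\sum_i(s_i^2+x_i^2+\eta x_is_i)$ is positive definite. Together with Lemma 2.2(ii), this gives the stated properties. The relaxed feasible set is given by $0\le s_i\le1$, $x_i\ge0$ and $x_i(x_i+\eta s_i)\le1$.

At an $\epsilon$-KKT point, let $\omega_i$ be the multiplier of the last constraint in this scaling. Since $2W>\epsilon$, stationarity in $x_i$ forces $\omega_i>0$. Thus $x_i(x_i+\eta s_i)=1$, and the sign constraints of this pair are inactive. It follows that

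$$
R_i:=2x_i+\eta s_i=\sqrt{4+\eta^2s_i^2},\qquad \omega_iR_i=2W+e_i,\qquad |e_i|\le\epsilon.
$$

Apart from the terms belonging to $0\le s_i\le1$, the derivative of the Lagrangian in $s_i$ is

$$
\partial_ip+\Lambda s_i-W\eta+\omega_i\eta x_i=\partial_ip+\Lambda s_i\Big(1-\frac2{R_i}\Big)+\frac{e_i\eta x_i}{R_i}.
$$

This differs from $\partial_ip$ by at most $\Lambda\eta^2/8+\epsilon/2\le\epsilon$. Therefore $s$ satisfies (3.1). ∎

### 3.3 Classification of separable schemes

We now show that changing the shape of the relaxation or of the penalty cannot restore convexity.

**Theorem 3.4.** *For a scheme $\psi$, problem $(\mathcal S_\psi)$ is convex for every monotone MPCC if and only if one of the following holds:*

(a) *$\psi$ is convex, and hence vanishes on all of $\mathbb R^2_+$;*

(b) *$\psi=\iota_L$;*

(c) *$\psi=\psi_\pi$ for some $\pi>0$.*

*For every other rational scheme, computing the optimal value of $(\mathcal S_\psi)$ to additive error $1$ is NP-hard. This holds for feasible monotone MPCCs with a linear objective that satisfy the MPCC-MFCQ-C at every feasible point.*

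*Proof.* Case (a) clearly gives convex subproblems, and so do (b) and (c) by Lemma 2.2(i).

For $p=(a,b)$ and $p'=(a',b')$ in $\operatorname{dom}\psi$, define

$$
A(p,p')=(a-a')(b-b'),\qquad E(p,p')=2\psi\Big(\frac{p+p'}2\Big)-\psi(p)-\psi(p')\in(-\infty,\infty].
$$

Call a finite list of such pairs a *defect* if $\sum A>0$ and $\sum E>0$. Repetitions are allowed.

*Step 1: a scheme without a defect is of type (a), (b) or (c).* Every $p\notin L$ has $(a-a')(b-b')>0$ for some $p'\in L$. Indeed, take $p'=0$ if $a,b>0$. If $a<0$, take $p'=(0,b')$ with $b'$ large, and argue symmetrically if $b<0$. Thus, unless $\psi=\iota_L$, some pair in $\operatorname{dom}\psi$ has $A>0$.

In that case $E$ is always finite, since a pair with $E=\infty$ and sufficiently many copies of a pair with $A>0$ would form a defect. No non-negative integer combination of the vectors $(A,E)$ lies in the open positive quadrant. By scaling and density, the convex cone generated by these vectors also misses that quadrant. Separation gives $\kappa_1,\kappa_2\ge0$, not both zero, with $\kappa_1A+\kappa_2E\le0$ for all pairs. The pair with $A>0$ shows that $\kappa_2>0$.

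Put $\pi=2\kappa_1/\kappa_2$ and $\chi(a,b)=\psi(a,b)-\pi ab$. The inequality $E+\frac\pi2A\le0$ says that $\chi$ is midpoint convex. Being lower semicontinuous, $\chi$ is convex. If $\pi=0$, we have (a).

Let $\pi>0$. Since $\chi=0$ on $L$, we have $\chi\le0$ on $\operatorname{conv}L=\mathbb R^2_+$. For any $p=(a,b)$, any $p_0=(a_0,b_0)\in L$ and $t\in(0,1]$, convexity and $\psi\ge0$ give

$$
t\chi(p)\ge\chi(p_0+t(p-p_0))\ge-\pi\big(a_0+t(a-a_0)\big)\big(b_0+t(b-b_0)\big).
$$

Dividing by $t$ and letting $t\downarrow0$ yields $\chi(p)\ge-\pi(a_0b+b_0a)$. The supremum of the right-hand side over $p_0\in L$ is $\iota_{\mathbb R^2_+}(p)$. Hence $\chi=\iota_{\mathbb R^2_+}$, which is (c).

*Step 2: a defect gives a non-convex subproblem.* Let $(p_l,p_l')$, $l=1,\dots,k$, be a defect. Define $c,d\in(\mathbb R^2)^{2k}$ by

$$
c+d=(p_1,\dots,p_k,p_1',\dots,p_k'),\qquad c-d=(p_1',\dots,p_k',p_1,\dots,p_k).
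$$

Write $c=(c_a,c_b)$ and $d=(d_a,d_b)$ for the vectors of first and second coordinates, and let $\Psi$ be the sum of $\psi$ over the $2k$ components. Then $d_a^\top d_b=\frac12\sum A>0$. The function $t\mapsto\Psi(c+td)$ is even and is strictly larger at $0$ than at $\pm1$. The BFGS matrix

$$
M=I-\frac{d_ad_a^\top}{d_a^\top d_a}+\frac{d_bd_b^\top}{d_a^\top d_b}
\tag{3.2}
$$

is positive definite and satisfies $Md_a=d_b$. With $q=c_b-Mc_a$, the line $c+\mathbb Rd$ lies in the graph of $x\mapsto Mx+q$. Hence $\Psi(x,Mx+q)$ is not convex, which proves the classification.

*Step 3: a rational segment.* Replace $d$ by $t_*d$, where $t_*>0$ is the smallest minimiser of $\Psi(c+td)$ on $[0,1]$. The minimum $\mu$ of $\Psi$ on the segment $c+[-1,1]d$ is then attained only at the endpoints. By lower semicontinuity, there is $\kappa>0$ such that $\Psi>\mu+\kappa$ on $c+[-\frac12,\frac12]d$.

The sets $\{\Psi>\mu-\kappa/100\}$ and $\{\Psi>\mu+\kappa\}$ are open. As $\psi$ is rational, we may therefore move the endpoints slightly to obtain rational $c,d$ with $d_a^\top d_b>0$, and a radius $\varrho>0$, such that

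$$
\begin{aligned}
\Psi(c\pm d)&\le\mu+\kappa/100,\\
\Psi(P)&\ge\mu-\kappa/100&&\text{if }\|P-c-td\|_\infty\le\varrho,\ |t|\le1,\\
\Psi(P)&\ge\mu+\kappa&&\text{if }\|P-c-td\|_\infty\le\varrho,\ |t|\le\tfrac12.
\end{aligned}
\tag{3.3}
$$

Define $M,q$ from these $c,d$ as in Step 2, and fix a rational $W\ge(3\mu+\kappa)/\varrho$. All these data depend only on $\psi$.

*Step 4: the reduction.* By Håstad's theorem [14], it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least a tenth of the clauses.

Take such a formula with $m$ clauses. Introduce $t_i\in[-1,1]$ for each Boolean variable. For each of the $3m$ occurrences $e$ of a literal, write $\ell_e=t_i$ or $\ell_e=-t_i$ according to its sign, and introduce a vector $x_e$. Consider

$$
\begin{aligned}
\text{minimise}\quad&mW\zeta\\
\text{subject to}\quad&\ell_e+\ell_{e'}+\ell_{e''}\ge-1&&\text{for each clause }\{e,e',e''\},\\
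&\|(x_e,Mx_e+q)-c-\ell_ed\|_\infty\le\zeta&&\text{for each }e,\\
&0\le x_e\perp Mx_e+q\ge0&&\text{for each }e,
\end{aligned}
$$

with the norm constraints written as affine inequalities. This MPCC is monotone. It is feasible because a positive definite linear complementarity problem has a solution. Moving $t$ towards $0$ while increasing $\zeta$ fast enough strictly increases all active $g_i$, so Lemma 2.2(ii) gives the MPCC-MFCQ-C.

For a satisfying assignment $t$ with entries $\pm1$, take $x_e=c_a+\ell_ed_a$ and $\zeta=0$. By (3.3), the value of $(\mathcal S_\psi)$ is at most $m(3\mu+0.03\kappa)$.

Suppose instead that every assignment violates at least $m/10$ clauses. A point of $(\mathcal S_\psi)$ with $\zeta>\varrho$ has value at least $m(3\mu+\kappa)$. If $\zeta\le\varrho$, assign truth values by the signs of $t$, breaking ties arbitrarily. In a violated clause, the three numbers $\ell_e$ are non-positive and have sum at least $-1$, so one of them has $|\ell_e|\le\frac13$. By (3.3), the value is at least

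$$
3m(\mu-\kappa/100)+m\kappa/10=m(3\mu+0.07\kappa).
$$

Repeating all clauses a constant number of times makes the gap between the two cases as large as required. ∎

The separation in Step 1 follows the pattern of the S-lemma. Once $\chi$ is known to be convex, it is, up to scaling and a change of sign in one variable, a representative function of a normal cone operator in the sense of Fitzpatrick [15]. The end of Step 1 is an instance of the known uniqueness of that representative [16]. The new point is that every non-trivial scheme preserving convexity must arise in this way.

**Remark 3.5.** It is essential that all pairs share one penalty parameter. Given two parameters $0<\pi_1<\pi_2$, choose a rational $s$ with $1<s<\pi_2/\pi_1$. Move two pairs inside the open quadrant in the directions $(1,s)$ and $(1,-1)$. Then $d_a^\top d_b=s-1>0$, while the weighted penalty is strictly concave along this line because $\pi_1s-\pi_2<0$. Steps 2–4 apply, so penalisation with any two distinct fixed parameters is also NP-hard.

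## 4 Application

The instances in Theorem 3.4 use constraints designed for the reduction. We now show that the relaxation creates hardness within the SVM model itself.

### 4.1 Modelling hyperparameter tuning

Let the data $(X_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{-1,1\}$, be split into $K$ folds of equal size. Put

$$
Q_{ij}=y_iy_j\exp(-\gamma\|X_i-X_j\|^2).
$$

The $k$-th training set $T_k$ is the complement of the $k$-th fold. The model $(\mathcal M)$ of [1] minimises $\frac1n\sum_i\zeta_i$ over $C,\gamma\ge0$ and $\zeta\ge0$. For each $k$ it has further variables $\alpha,\underline v,\overline v,u$, whose index $k$ we suppress, and the constraints

$$
\begin{gathered}
\zeta_i\ge1-\sum_{j\in T_k}Q_{ij}\alpha_j-y_iu\quad(i\notin T_k),\\
\sum_{j\in T_k}Q_{ij}\alpha_j-1-\underline v_i+\overline v_i+y_iu=0\quad(i\in T_k),\qquad\sum_{j\in T_k}y_j\alpha_j=0,\\
0\le\alpha_i\perp\underline v_i\ge0,\qquad0\le C-\alpha_i\perp\overline v_i\ge0\quad(i\in T_k).
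\end{gathered}
$$

There are $r=2(K-1)n$ pairs. By [1, Proposition 4.2], the MPCC-MFCQ-C holds at a feasible point if $C,\gamma>0$, the inputs are distinct, and every training set has an index with $0<\alpha_i<C$.

For fixed $(C,\gamma)$ all constraint functions are affine. Two points satisfying the equalities obey, for each $k$,

$$
(G-G')^\top(H-H')=(\alpha-\alpha')^\top Q_{T_kT_k}(\alpha-\alpha')\ge0.
\tag{4.1}
$$

Hence the model with fixed hyperparameters is a monotone MPCC.

### 4.2 Theoretical properties of the subproblems

**Proposition 4.1.** *Consider $(\mathcal M)$ with $C$ and $\gamma$ free. Every KKT point of $(\mathcal P_\pi)$ is a global minimiser among the points with the same hyperparameters. If $z^t$ is an $\epsilon^t$-KKT point of $(\mathcal P_{\pi^t})$, with $\pi^t\to\infty$ and $\epsilon^t$ bounded, then every accumulation point of $(z^t)$ is feasible for $(\mathcal M)$.*

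*Proof.* Fixing $(C,\gamma)$ preserves the $\epsilon$-KKT property, so the first claim follows from Proposition 3.1(i).

For the second, pass to a convergent subsequence. Solving the training problems gives feasible points $\bar z^t$ of $(\mathcal M)$ with the same hyperparameters as $z^t$. These can be chosen bounded. Indeed, $0\le\alpha\le C$, and the admissible values of $u$ form a closed interval whose finite endpoints have the form $y_i(1-(Q\alpha)_i)$. We may thus take $|u|\le1+nC$ and then take $\underline v,\overline v,\zeta$ minimal. Since $f\ge0$ on $\Pi$, Proposition 3.1(i) gives

$$
0\le\pi^tG(z^t)^\top H(z^t)\le f(\bar z^t)+\epsilon^t\|z^t-\bar z^t\|.
$$

The right-hand side is bounded, so $G^\top H$ vanishes in the limit. ∎

The assumption $G(z^*)^\top H(z^*)=0$ in [1, Theorem 3.1] is therefore automatic for this model.

From now on the hyperparameters are fixed, so $\Delta(\tau)$ is the decrease in validation loss caused by the relaxation alone. An instance is specified by its labels, its folds and a rational matrix $Q$. By Proposition 3.1(ii), the gain can be approximated within a factor $4(K-1)n$. The exponent of $n$ cannot be improved unless P = NP.

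**Theorem 4.2.** *Fix $K\ge2$, $\gamma>0$, $\beta\in(0,\frac12)$ and $C=2$. Consider data sets with distinct inputs for which the MPCC-MFCQ-C holds at every feasible point of $(\mathcal M)$ with these hyperparameters.*

(i) *For $\tau=2/n^2$, it is NP-hard to approximate $\Delta(\tau)$ within a factor $n^{1-\beta}$.*

(ii) *From an instance of the maximum cut problem, one can construct in polynomial time a single such data set for which an approximation of $\Delta(\tau)$ within $n^{1/2-\beta}$, at any one $\tau\in(0,2/n^2]$, decides the instance.*

The idea is that many relaxed pairs can pool their tolerances into a signal much larger than the error of a single pair. A few further pairs then act on this signal as almost exact positive-part functions.

*Proof.* *Step 1: a piecewise linear function.* It is NP-hard to decide whether a graph has a cut with at least $k_0$ edges [17]. Give each vertex a coordinate $s_i$, add a coordinate $s_0$, and put

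$$
F(s)=\sum_{ij\text{ an edge}}|s_i-s_j|-2(k_0-1)|s_0|-\sum_i\deg(i)\big(|s_i+s_0|+|s_i-s_0|-2|s_0|\big).
$$

The last bracket equals $2(|s_i|-|s_0|)^+$. If the required cut exists, then $F(\hat s)\ge2$ for some vector $\hat s$ with entries $\pm1$.

Otherwise $F\le0$ everywhere. To see this, clip each $s_i$ to $[-|s_0|,|s_0|]$. This lowers the first sum by at most $\sum_i\deg(i)(|s_i|-|s_0|)^+$. After clipping, that sum is at most $2(k_0-1)|s_0|$, because a convex function on a box is maximised at a vertex.

Write $F(s)=\sum_{j=1}^Jc_j|a_j^\top s|$ with $a_j\in\{-1,0,1\}^N$ and integers $c_j$. By adding a term with $a_j=0$, assume that $\sum_jc_j=0$.

*Step 2: the data.* Put

$$
\Lambda=\max\Big\{K,N,J,\sum_j|c_j|\Big\},\qquad\eta=\frac1{36\Lambda^2},\qquad m=\Lambda^e,\qquad\rho=\eta^2m,
$$

where the integer $e$ is chosen below. A *node* consists of two data points, one with each label. Every fold consists of the following nodes, where $\varsigma=\pm1$:

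- the input nodes $(i,\varsigma,l)$, for each of the $N$ coordinates $i$ and $l=1,\dots,m^2$;
- the gate nodes $(j,\varsigma)$, for $j=1,\dots,J$;
- two output nodes $o_\varsigma$;
- one anchor node.

Thus $n=2K(2Nm^2+2J+3)$. If $m^2\ge J+2$, at least half of the points belong to input nodes, and $m^2\le n\le8KNm^2$. We can therefore choose $e$, depending only on $\beta$, such that $m^2\ge J+2$ and

$$
\rho\ge80,\qquad\rho^2/32>n^{1-\beta},\qquad\rho/44>n^{1/2-\beta}.
\tag{4.2}
$$

Let $\delta=1/(4Kn)$. Put $\theta=\rho/(4n)$ for part (i) and $\theta=0$ for part (ii). Define a symmetric $n\times n$ matrix $B$ by the following table, with all other entries zero.

| Two distinct points belonging to | Entry of $B$ |
|---|---|
| gate $(j,\varsigma)$ and input $(i,\varsigma',l)$ of the same fold | $\eta\varsigma\varsigma'a_{ji}/(2m)$ |
| gate $(j,\varsigma)$ and output $o_{\varsigma'}$ of the same fold | $-\eta\varsigma'c_j/2$ |
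| nodes $o_+$ of different folds | $-\delta$ |
| the same node $o_+$ | $(2K-4)\delta-\theta$ |
| the same anchor node | $1/8$ |

Let $|B|$ be the matrix of absolute values. Bounding the spectral norm of each block by its Frobenius norm, the first two kinds of entries contribute at most $2\eta\sqrt{JN}+2\eta\sum_j|c_j|\le\frac19$ to $\||B|\|$. The next two kinds have absolute row sums at most

$$
4K\delta+\theta\le\frac1{2\sqrt n}\le\frac18,
\tag{4.3}
$$

and they involve no anchor points. Hence $\|B\|\le\||B|\|\le\frac19+\frac18<\frac14$.

Set $Q=\frac12(I+yy^\top+B)$. This matrix comes from a Gaussian kernel. Indeed, the matrix with entries $Z_{ij}=\log(1+y_iy_jB_{ij})$ satisfies $|Z_{ij}|\le\frac43|B_{ij}|$, so $\|Z\|\le\frac13<\log2$. Thus $((\log2)I+Z)/(2\gamma)$ is the Gram matrix of linearly independent vectors $X_1,\dots,X_n\in\mathbb R^n$. For $i\ne j$ we have $\gamma\|X_i-X_j\|^2=\log2-Z_{ij}$, which gives the required entries of $Q$.

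*Step 3: the relaxed constraints.* Fix a training set, of size $n'$, and restrict $B$ and $y$ to it. The row sums of $B$ are then $-\theta$ at points of $o_+$, $\frac18$ at anchor points, and zero elsewhere.

Write $\tau=2\sigma^2$, so that $\sigma\le1/n$, and substitute $\alpha=2(\mathbf1-x)$. The equality constraints become $y^\top x=0$ and

$$
w:=\overline v-\underline v=x+Bx-B\mathbf1-uy.
$$

Suitable $\underline v,\overline v$ exist if and only if

$$
0\le x_i\le1,\qquad x_iw_i\le\sigma^2,\qquad-(1-x_i)w_i\le\sigma^2\qquad\text{for all }i.
\tag{4.4}
$$

For $\sigma=0$, a solution is $u=0$ and $x=x^*$, where $x^*_i=\frac19$ at anchor points and $x_i^*=0$ elsewhere. For any relaxed feasible point, (4.1) and the non-negativity of $G,H$ give

$$
\tfrac32\|x-x^*\|^2\le2(x-x^*)^\top(I+B)(x-x^*)\le G^\top H\le4n'\sigma^2.
\tag{4.5}
$$

In particular, $x^*$ is the only solution for $\sigma=0$. Its anchor points have $\alpha_i=16/9\in(0,C)$, so the MPCC-MFCQ-C holds as claimed.

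At every point outside the anchors, (4.5) gives $x_i\le2\sqrt n\,\sigma\le\frac12$. Hence (4.4) implies $w_i\ge-\sigma$ and $|\min(x_i,w_i)|\le\sigma$. The latter inequality can be written as

$$
\big|x_i-(x_i-w_i)^+\big|\le\sigma.
\tag{4.6}
$$

At least $n'/4$ input points have $y_iu=|u|$. By (4.5) and $\|B\|\le\frac14$, one of them has $x_i^2+(Bx)_i^2\le17\sigma^2$. For that point $-\sigma\le w_i\le6\sigma-|u|$, so

$$
|u|\le7\sigma.
\tag{4.7}
$$

*Step 4: the objective.* For a validation point $i$, we have $\sum_jQ_{ij}\alpha_j=\sum_jB_{ij}(1-x_j)\le0$. By (4.7), its hinge loss is therefore positive. The terms $y_iu$ cancel when summed over a fold. With $\zeta$ minimal, the objective is

$$
1+\frac{2\delta}n\sum_{k=1}^K\ \sum_{j\in O_k}(1-x_j^k),
$$

where $O_k$ consists of the $2(K-1)$ points of $T_k$ in nodes $o_+$. Consequently,

$$
\Delta(\tau)=\frac{K-1}{n^2}\,\Omega,
\tag{4.8}
$$

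where $\Omega$ is the largest mean of these $x_j^k$ over the relaxed feasible set.

*Step 5: every relaxed point evaluates $F$ approximately.* Fix one fold within a training set, and let $\bar x$ denote the mean of $x$ over a node. Define

$$
s_i=\frac1m\sum_{\varsigma,l}\varsigma\,\bar x_{(i,\varsigma,l)},\qquad T=\eta\sum_{j,\varsigma}c_j\bar x_{(j,\varsigma)},\qquad D=\bar x_{o_+}-\bar x_{o_-}.
$$

By (4.3), the entries of $B$ among the nodes $o_+$ contribute at most $\sigma$ in absolute value to any $(Bx)_i$. Together with (4.7), this shows that $x_i-w_i$ is within $8\sigma$ of

$$
-\eta\varsigma a_j^\top s+\eta c_jD\ \text{ at gate }(j,\varsigma),\qquad T-\theta\ \text{ at }o_+,\qquad-T\ \text{ at }o_-.
\tag{4.9}
$$

By (4.6), $x_i$ is within $9\sigma$ of the positive part of the corresponding expression. Thus $|D|\le|T|+18\sigma$, and

$$
\big|\bar x_{(j,+)}+\bar x_{(j,-)}-\eta|a_j^\top s|\big|\le2\eta|c_j||D|+18\sigma.
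$$

Multiplying by $\eta|c_j|$, summing, and using $\eta\sum_j|c_j|\le\frac1{36}$, we obtain

$$
|T-\eta^2F(s)|\le\frac{|D|}{648}+\frac\sigma2\le\frac{|T|}2+\sigma.
\tag{4.10}
$$

*Step 6: the graph has no cut of size at least $k_0$.* Then $F\le0$, and (4.10) gives $T\le2\sigma$. By (4.9), every point of $o_+$ has $x_i-w_i\le10\sigma-\theta$.

In part (ii), (4.6) now gives $\Omega\le11\sigma$. In part (i), we have $\theta=\rho\sigma/4\ge20\sigma$, so $w_i\ge\theta/2$. Then (4.4) gives $\Omega\le2\sigma^2/\theta=8\sigma/\rho$.

*Step 7: the graph has such a cut.* We construct a relaxed feasible point for each training set. Put $u=0$ and $x=x^*$ at the anchors. At both points of every input node $(i,\varsigma,l)$, put $x=\sigma(2+\varsigma\hat s_i)/4$. Call this input part $x_I$.

On the set $R$ of gate and output points, solve $0\le x_R\perp w_R\ge0$. This linear complementarity problem has the positive definite matrix $I+B_{RR}$, so it has a unique solution. Since $B$ is invariant under exchanging the two points of a node, that solution is constant on nodes. Hence $y^\top x=0$.

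From $x_R^\top w_R=0$ and $(B\mathbf1)_R\le0$, we get $\frac34\|x_R\|^2\le\frac14\|x_R\|\|x_I\|$. Therefore $\|x_R\|\le\sqrt n\,\sigma/4<1$. The row of $B$ at an input point is supported on $R$ and has norm at most $\eta\sqrt J/m$, so

$$
|(Bx)_i|\le\eta\sqrt{8JKN}\,\sigma/4\le\sigma/4.
$$

At input points we thus have $x_i\in[\sigma/4,3\sigma/4]$ and $w_i\in[0,\sigma]$. All of (4.4) now holds.

At this point $s=m\sigma\hat s/2$ in every fold, so $\eta^2F(s)\ge\rho\sigma$. By (4.10), $T\ge\frac23(\rho-1)\sigma$. Every point of $o_+$ therefore has $x_i\ge T-\theta-9\sigma\ge\rho\sigma/4$, and so $\Omega\ge\rho\sigma/4$.

The bounds in Steps 6 and 7 differ by a factor $\rho^2/32$ in part (i) and $\rho/44$ in part (ii). In part (ii), the data do not depend on $\tau$. The construction takes polynomial time, so (4.2) and (4.8) complete the proof. ∎

The hardness of the sign problem in Step 1 is known, in the equivalent form of zonotope containment [18]. The work here lies in making the relaxed SVM constraints evaluate such a function. Our instances have a biactive index at every input and gate point. They therefore violate the stronger MPCC-MFCQ-T [1, Proposition 4.4], and belong to the class that the MPCC-MFCQ-C was introduced to cover.

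## 5 Conclusion

Penalisation and Scholtes relaxation have parallel convergence theories, but their subproblems differ in complexity. Among non-trivial separable schemes, only the product penalty with a common parameter preserves the convexity of monotone MPCCs. In SVM tuning, it leaves only the two hyperparameters as a source of non-convexity. The relaxed problem remains hard to approximate after both are fixed.

These are worst-case results about subproblems. They do not show that relaxation has worse limit points on typical data, and the inputs in Theorem 4.2 have dimension $n$. Whether that theorem holds in a fixed input dimension remains open. The results do suggest testing the aggregated relaxation $G^\top H\le\tau$ of [3] on this model, since it is not separable and remains convex for fixed hyperparameters.
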